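# Minimum Containing Ellipsoids and Inscribed Polyhedra That Must Be Flat

Claude

*Autonomous unpublished manuscript*

## Abstract

Let $P$ be a convex polyhedron in $\mathbb R^3$ with its vertices on the unit sphere. If $P$ is regular, the unit ball is the ellipsoid of least volume containing it. We ask whether every combinatorial type that can be inscribed in the sphere can be inscribed so that this remains true, at least approximately. The answer is no. For every sufficiently large $N\equiv 13 \pmod{16}$ we construct an inscribable simplicial type with $N$ vertices, all of whose inscribed realizations have width $O(N^{-1/2})$ and lie in an ellipsoid of volume $O(1/N)$.

## 1 Introduction

Call a convex polyhedron $P\subset\mathbb R^3$ *inscribed* if its vertices $x_1,\dots,x_N$ lie on the unit sphere. When the unit ball is the ellipsoid of least volume containing $P$, John's conditions [6] supply masses $p_j\ge 0$ of total 1 with

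$$\sum_j p_jx_j=0,\qquad \sum_j p_jx_jx_j^T=\tfrac13 I. \tag{1.1}$$

Barnes [2] showed that the masses can be taken equal when $P$ is regular, and deduced the moments of its vertices about planes through the center. But (1.1) asks for much less than regularity. It holds, for instance, for the pyramid whose apex is the north pole and whose base is any regular polygon at height $-1/3$. Can every inscribable combinatorial type be inscribed so that (1.1) holds?

Steinitz [10] found types that cannot be inscribed at all, and Rivin [8], [5] characterized the inscribable ones by linear inequalities. See [4] and [7] for further developments. Springborn [9] showed that a Möbius transformation always secures the first equation in (1.1), even with equal masses. Adiprasito, Padrol and Theran [1] showed that spaces of inscribed realizations can be arbitrarily complicated when the dimension is unrestricted. We know of no earlier result showing that the type of an inscribed polyhedron in $\mathbb R^3$ can force the whole body to be thin.

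In this note we give such types. They are simplicial, so their vertices can be perturbed freely on the sphere, and their flatness is not caused by coplanarity conditions. Section 2 gives a criterion for flatness. Sections 3–5 construct the examples, and Section 6 states the main result. Constants implied by $O(\cdot)$ are absolute.

## 2 Dihedral Angles and Cuts

Let $ab$ be an edge of an inscribed polyhedron $P$. Inversion about $a$ sends the other vertices into a plane, where their convex hull is a polygon with a corner at the image of $b$. Let $\theta$ be the interior angle at this corner. It is the angle between the circumcircles of the two faces at $ab$, and is the dihedral angle of $P$ in the Klein model of hyperbolic space. Give the edge the *weight* $w(ab)=1-\theta/\pi$. The exterior angles of a polygon add to $2\pi$, so the weights at each vertex add to 2.

For a set $S$ of vertices, let $\operatorname{cut}(S)$ be the total weight of the edges with exactly one end in $S$. Call a weighting of a graph *admissible* if

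- $0<w(e)<1$ for each edge $e$;
- the weights at each vertex add to 2;
- $\operatorname{cut}(S)>2$ whenever $S$ and its complement each have at least two vertices.

These are the subtour inequalities of the traveling salesman problem [3], made strict. We use Rivin's theorem [8], [5] in the following form.

*The weights of an inscribed polyhedron are admissible, and every admissible weighting of a 3-connected planar graph comes from an inscribed polyhedron with that graph.*

The theorem is usually stated for circuits of the dual graph. The two forms agree because each cut is a disjoint union of such circuits.

For an inscribed tetrahedron $abcd$ with angle $\theta$ at $ab$, we have

$$\operatorname{cut}(\{a,b\})=4-2w(ab)=2+2\theta/\pi. \tag{2.1}$$

A nearly tight cut therefore makes a tetrahedron thin. This extends to all inscribed polyhedra.

**Theorem 1.** Let $P$ be inscribed. Suppose its vertices can be ordered so that $\operatorname{cut}(S)\le 2+s$ for every initial set $S$. Then $P$ has width at most $6\sqrt s$ and lies in an ellipsoid of volume at most $300s$.

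**Proof.** Let $T=abcd$ be a tetrahedron of largest volume on the vertices of $P$, with $a,b,c,d$ in the given order. Choose an initial set $S$ containing $a,b$ but not $c,d$.

Delete a vertex $v$ not in $T$, and let $w'$ be the weights of the convex hull of the rest. Give non-edges weight zero. Each edge not at $v$ remains an edge, and its angle cannot increase, since the polygon defining it can only shrink. Hence $w'-w\ge0$ on pairs of remaining vertices. The increases at a vertex $u$ add to $w(uv)$.

Let $S'$ be the side of the cut not containing $v$. The cut loses $\sum_{u\in S'}w(uv)$ and gains at most the same amount, so its weight does not increase. Repeating this until only $T$ remains, we find from (2.1) that the angle of $T$ at $ab$ satisfies $\theta\le\pi s/2$.

Inversion about $a$ with radius 1 sends $b,c,d$ to points $b',c',d'$ in a plane at distance $1/2$ from $a$. Computing the volume of $ab'c'd'$ in two ways gives the classical formula

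$$\operatorname{vol}T=\tfrac1{12}\,|ac|\,|ad|\,|bc|\,|bd|\sin\theta\le\tfrac43\theta. \tag{2.2}$$

The triangle $abc$ has circumradius at most 1, so its area is at least $|ab||bc||ca|/4$. By (2.2), the height of $d$ over it is at most $4\theta/|ab|$. The height of $a$ over $bcd$ is at most $|ab|$. One of these heights is at most $2\sqrt\theta$.

By the maximality of $T$, every point of $P$ has barycentric coordinates in $[-1,1]$ with respect to $T$. Thus $P$ has width at most $4\sqrt\theta\le6\sqrt s$. It also lies in the ellipsoid

$$\{a+t_1(b-a)+t_2(c-a)+t_3(d-a):\ t_1^2+t_2^2+t_3^2\le3\},$$

whose volume is $24\sqrt3\,\pi\operatorname{vol}T\le300s$. ∎

## 3 A Family of Triangulations

Let $K\ge6$ and $J=K+3$. Begin with two paths

$$U:\ A,u_0,u_1,\dots,u_{6J+2},\qquad V:\ v_0,v_1,\dots,v_{10K+4},D.$$

Write $B=u_{6J+2}$, $C=v_0$ and $z=v_{10K+4}$. Vertices with even index are *black*. Those with odd index are *white*, as are $A$ and $D$.

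Throughout, $i$ ranges over $0,6,\dots,6J-6$ and $j$ over $0,10,\dots,10K-10$. Within block $i$ of $U$ a number $r$ stands for $u_{i+r}$, and within block $j$ of $V$ it stands for $v_{j+r}$. Add the following edges, called *chords*:

| Location | Chords |
|---|---|
| Block $i$ of $U$ | $(1,4),\ (3,8),\ (A,2),\ (5,C)$ |
| Block $j$ of $V$ | $(1,8),\ (3,8),\ (5,12),\ (7,10),\ (D,4),\ (9,B)$ |
| Ends of the paths | $u_{6J+1}v_2,\ \ v_{10K+1}B,\ \ v_{10K+3}B$ |

Each white vertex other than $A$ and $D$ meets exactly one chord. The black vertices $u_{i+6}$, $v_{j+6}$ and $z$ meet none.

This bipartite graph is planar, with the following faces.

- In each block of $U$: $(1,2,3,4)$ and $(3,4,5,6,7,8)$. In each block but the last: $(A,2,3,8)$ and $(C,5,6,7,10,11)$.
- In each block of $V$: $(1,2,3,8)$, $(3,4,5,6,7,8)$, $(7,8,9,10)$, $(5,6,7,10,11,12)$ and $(D,4,5,12,13,14)$. In each block but the last: $(B,9,10,11,18,19)$.
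- The quadrilaterals $(A,u_0,u_1,u_2)$, $(B,v_{10K-1},v_{10K},v_{10K+1})$ and $(B,v_{10K+1},v_{10K+2},v_{10K+3})$.
- The three faces
$$\begin{gathered}(C,u_{6J-1},u_{6J},u_{6J+1},v_2,v_1),\\ (u_{6J+1},B,v_{10K+3},z,D,v_4,v_3,v_2),\\ (B,u_{6J-3},u_{6J-4},A,u_0,u_1,u_4,u_5,C,v_1,v_8,v_9).\end{gathered}$$

Indeed, each edge lies in exactly two of these faces, and the faces are connected through edges. There are $6J+10K+10$ vertices, $10J+16K+11$ edges and $4J+6K+3$ faces. The Euler characteristic is 2, so the faces form a sphere.

In each face, join every two black vertices separated on its boundary by one white vertex. Only triangles result, apart from a black quadrilateral and a black hexagon in the last two faces. Divide the quadrilateral by $Bv_4$, and the hexagon by $Cu_0$, $Cu_{6J-4}$ and $CB$. The list of faces shows that no pair is joined twice.

Finally, in block $j=10K-20$, split the vertex $v_{j+4}$ into adjacent black vertices $p,q$, both joined to $D$ and $v_{j+8}$. Vertex $p$ keeps the neighbors $v_{j-6},v_{j+2},v_{j+3}$, and $q$ keeps $v_{j+5},v_{j+6},v_{j+12},v_{j+14}$. The path $V$ now runs through $v_{j+3},p,q,v_{j+5}$, and $Dp,Dq$ count as chords. In formulas for this block, $v_{j+4}$ means $p$ when paired with $v_{j+3}$ and $q$ when paired with $v_{j+5}$.

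Call the resulting graph $G_K$. It is a simple triangulation, hence 3-connected, and it has $N=16K+29$ vertices. Edges with two black ends, other than $pq$, are called *diagonals*. A *segment* is a set of consecutive vertices of $U$ or of $V$.

Consider any nonnegative weighting with total 2 at each vertex. The *deficit* of a path edge $e$ is $y(e)=1-w(e)$. At an inner vertex of either path, the weights of the chords and diagonals add to the sum of the two deficits.

We also use the counting argument of Steinitz [10]. For a set $S$ of vertices, define:

- $\kappa(S)$, the number of black vertices minus the number of white ones;
- $\operatorname{in}(S)$, the weight of the edges with two black ends in $S$;
- $\operatorname{out}_b(S)$ and $\operatorname{out}_w(S)$, the weights of the edges leaving $S$ from black and from white vertices.

No two white vertices are adjacent. Summing the vertex equations over each color therefore gives

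$$\tfrac12\operatorname{cut}(S)=\operatorname{out}_b(S)+\operatorname{in}(S)-\kappa(S)=\operatorname{out}_w(S)-\operatorname{in}(S)+\kappa(S). \tag{3.1}$$

The whole vertex set has $\kappa=1$. Hence the total weight $\varepsilon$ of the diagonals satisfies

$$\varepsilon=y(pq). \tag{3.2}$$

## 4 Inscribability

**Theorem 2.** For all sufficiently large $K$, the graph $G_K$ has an admissible weighting.

**Proof.** We first construct a weighting $w^0$ that satisfies the inequalities weakly, and then perturb it. Put

$$\tau=\frac1{K+3},\qquad \alpha=\frac{1-\tau}{J},\qquad \gamma=\frac{1-2\tau}{K},$$

so that $\alpha<\tau<\gamma$. Consider the following walks.

| Type | Walk | Amount |
|---|---|---|
| 1 | $A,2,1,4,5,C$ in each block of $U$ | $\alpha$ |
| 2 | $D,4,5,12,11,18,17,20,19,B$ in each block of $V$ | $\gamma$ |
| 3 | $B,u_{6J+1},v_2,v_1,v_8,v_7,v_{10},v_9,B$ | $\gamma$ |
| 4 | $A,2,1,4,3,B$ in the last block of $U$ | $2\tau$ |
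| 5 | $C,u_0,A$ | $\tau$ |
| 6 | $D,p,q,D$ | $\tau$ |

In the last block of $V$, the walk of type 2 goes directly from $11$ to $B$.

Start with weight 1 on the path edges and 0 elsewhere. For each walk, subtract its amount from its path edges and add its amount to its other edges. This defines $w^0$. The two kinds of edges alternate along each walk, so inner vertices of the paths keep total 2. The total is $1+J\alpha+\tau=2$ at $A$ and $C$, and $1+K\gamma+2\tau=2$ at $B$ and $D$.

*Reduction to four kinds of cuts.* Close the paths into a cycle by adding the pairs $BD$ and $CA$ as auxiliary links. A cut separates an even number of links of this cycle. If it contains three or more path edges, its weight is at least $3-O(1/K)$.

Suppose it contains two path edges and separates both auxiliary pairs. Then all but at most two walks of types 1 and 2 cross it on a chord, and its weight is at least $4-O(1/K)$.

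For large $K$, it remains to consider cuts that separate exactly two links. Up to complementation, these are of the following four kinds.

(a) *$S$ is a segment containing $A$ and at least one other vertex.* If its last vertex is white, (3.1) gives $\frac12\operatorname{cut}(S)\ge1+\tau$, because of the diagonal $u_0C$. If its last vertex is black and is not $B$, the next path edge has deficit at most $\alpha$. Then $\frac12\operatorname{cut}(S)\ge1-\alpha+\tau$. If $S=U$, then $\frac12\operatorname{cut}(S)=J\alpha+\gamma=1-\tau+\gamma$. All three bounds exceed 1.

(b) *$S$ consists of $U$ and an initial segment of $V$ ending no later than $v_{10K}$.* Let $e$ be the next edge of $V$. The quantity $\kappa(S)-\operatorname{in}(S)$ is at least $1-\tau$ if the last vertex is black, and at least $-\tau$ if it is white.

Counting $u_{6J+1}v_2$, at least one chord of weight $\gamma$ passes over $e$. If the last vertex is white and $y(e)>0$, then $y(e)=\gamma$ and at least two such chords pass over $e$. The second formula in (3.1) gives $\frac12\operatorname{cut}(S)\ge1+\gamma-\tau>1$.

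(c) *$S$ is the union of nonempty initial segments of $U$ and $V$, and contains neither $B$ nor $D$.* Here $\operatorname{cut}(S)$ equals 2 plus a contribution from each walk. The contribution is the walk's amount, times the number of its crossings on other edges minus the number on path edges.

A walk of type 1, 2, 5 or 6 crosses an even number of times, and at most once on a path edge. Its contribution is nonnegative. The walks of types 3 and 4 traverse their path edges backwards, so they can leave $S$ only on chords. The walk of type 3 is closed, and so contributes at least 0. The walk of type 4 starts in $S$ and ends outside, and so contributes at least $2\tau$. Thus $\operatorname{cut}(S)>2$.

(d) *$S$ is a segment with at least two vertices that contains no chord at $A$ or $D$ with both ends in $S$, and does not contain $A$.* The vertex equations give

$$\tfrac12\operatorname{cut}(S)-1=(\text{deficits inside }S)-(\text{weights of chords and diagonals inside }S). \tag{4.1}$$

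Cancel each positive chord inside $S$ against an equal deficit that it spans:

| Path | Chord | Cancelled deficit |
|---|---|---|
| $U$ | $(1,4)$ | $(1,2)$ |
| $U$, last block | $(3,8)$ | $(3,4)$ |
| $V$ | $(1,8)$ | $(1,2)$ |
| $V$ | $(7,10)$ | $(7,8)$ |
| $V$ | $(5,12)$ | $(9,10)$ |

The cancelled deficits are distinct, so $\operatorname{cut}(S)\ge2$.

On $V$, each of these chords spans a positive deficit later than the one it cancels. Hence the last positive deficit in $S$, if there is one, survives. On $U$, the deficit on an edge $(4,5)$ is never cancelled. It follows that equality can hold only for

(i) segments with no positive deficit, and

(ii) segments of $U$ running from $u_{i-1}$, $u_i$ or $u_{i+1}$ to $u_{i+4}$.

A segment of kind (i) contains no chord and at most one diagonal.

*Perturbation.* The edges of the walks form a connected graph $F$, on which $0<w^0<1$. The vertices outside $F$ are the black vertices $u_{i+6},v_{j+6},z$, each meeting exactly four diagonals, and the white vertices whose chord has weight zero. For small $\zeta>0$, change the edges outside $F$ as follows.

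1. Give each diagonal weight $\zeta$.
2. Give deficit $2\zeta$ to both path edges at each black vertex outside $F$.
3. Give deficit $5\zeta$ to every other path edge.
4. Give the chord at each white vertex outside $F$ the sum of the two deficits there.

Every vertex outside $F$ now has total 2, and the other totals are wrong by at most a constant times $\zeta$. The graph $F$ is connected and contains the triangle $Dpq$, so its vertex–edge incidence matrix has full row rank. We can therefore restore all totals by changes on $F$ that tend to zero with $\zeta$.

For small $\zeta$, all weights lie in $(0,1)$, and cuts that exceeded 2 still do. For a segment of kind (i), the right side of (4.1) is at least $2\zeta-\zeta>0$.

For kind (ii), the vertex equation gives $w(1,4)=y(0,1)+y(1,2)$, and the segment contains at most three diagonals. The right side of (4.1) is then at least

$$y(2,3)+y(3,4)-y(0,1)-3\zeta\ge5\zeta+5\zeta-5\zeta-3\zeta>0 .$$

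The new weighting is admissible. ∎

## 5 Nearly Tight Cuts

We now show that every admissible weighting has the nearly tight cuts required in Theorem 1. The proof traps one quantity $\beta$ between two bounds. The vertex $C$ needs weight 1 from $U$, and each block of $U$ can supply only about $\beta$. The vertex $D$ has about weight 1 to distribute, and each block of $V$ demands about $\beta$. The paths have nearly the same number of blocks, so almost nothing is left over.

**Theorem 3.** Let $K\ge6$, and order the vertices of $G_K$ as

$$A,\ u_0,\dots,u_{6J+1},\ v_0,\dots,v_{10},\ B,\ v_{11},\dots,z,\ D,$$

with $p,q$ in their places on $V$. For every admissible weighting, each initial set has cut at most $2+1300/K$.

**Proof.** Let $g(x)$ be the weight of the diagonals at $x$. Let $\beta$ be the total weight of the diagonals with an end among $u_0,\dots,u_{6J},C$. All these diagonals have both ends in $U\cup\{v_0,\dots,v_8\}$.

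*The path $U$.* The set $\{A,u_0,\dots,u_{i+4}\}$ has $\kappa=0$. The only edges leaving it from black vertices are diagonals and $u_{i+4}u_{i+5}$. By (3.1),

$$y(u_{i+4}u_{i+5})\le\beta.$$

Since $u_{i+6}$ meets no chord, the equation at $u_{i+5}$ gives $w(u_{i+5}C)\le\beta+g(u_{i+6})$. The chords and diagonals at $C$ have total weight at least 1. Hence

$$1\le J\beta+\sum_i g(u_{i+6})+g(C)\le(J+2)\beta=(K+5)\beta. \tag{5.1}$$

*The path $V$.* Put $c_j=w(v_{j+5}v_{j+12})$ and $h_j=w(Dv_{j+4})$, using $q$ in the split block. The equations at $v_{j+4},v_{j+5},v_{j+6}$ give

$$c_j\le h_j+g(v_{j+4})+g(v_{j+6}). \tag{5.2}$$

For $j\le10K-30$, let $S_j=U\cup\{v_0,\dots,v_{j+10}\}$. Then $\kappa(S_j)=1$, and $v_{j+5}v_{j+12}$ is the only edge leaving $S_j$ from a white vertex. By (3.1),

$$c_j\ge\operatorname{in}(S_j)\ge\beta. \tag{5.3}$$

The chords at $D$ have total weight $1+y(zD)\le1+g(z)$. By (3.2), we also have $w(Dp)\ge\varepsilon-g(p)$ and $w(Dq)\ge\varepsilon-g(q)$. Let

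$$I=\{10,20,\dots,10K-40\},\qquad X=\{p,q,z\}\cup\{v_{j+4},v_{j+6}:j\in I\}.$$

Summing (5.2) over $I$ and adding the inequalities for $p$ and $q$ gives

$$\sum_{j\in I}c_j+2\varepsilon\le1+\sum_{x\in X}g(x).$$

No diagonal joins $p$, $q$ or $z$ to another member of $X$. Thus every diagonal counted twice on the right lies inside $S_{10K-40}$. By (5.3), the right side is at most $1+\varepsilon+c_{10K-40}$. The set $I$ has $K-4$ members, so

$$(K-5)\beta+\varepsilon\le1 .$$

Together with (5.1), this proves

$$\varepsilon\le\sigma:=\frac{10}{K+5}. \tag{5.4}$$

Fix any chord at $D$. At least $K-3$ of the chords $Dv_{j+4}$ with $j\le10K-30$ are different from it. By (5.2) and (5.3), they have total weight at least $(K-3)\beta-2\varepsilon$. The fixed chord therefore has weight at most

$$1+3\varepsilon-(K-3)\beta\le4\sigma .$$

By (5.2), it follows that $c_j\le6\sigma$ for every $j$.

*Initial sets not containing $B$.* Such a set has $\kappa=-1$ if it ends in a white vertex, and $\kappa=0$ if it ends in a black one. The edges leaving it from black vertices are diagonals, possibly $v_4D$, and, in the second case, the next path edge. By (3.1), its cut is at most $2+10\sigma$. Applying the same formula and $\operatorname{cut}\ge2$ to the set ending at $v_{10}$ gives

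$$y(v_{10}v_{11})\le5\sigma .$$

*The remaining chords of $V$.* For $j\ge20$, apply (3.1) to the segment from $v_{j-9}$ to $v_j$. Either it has $\kappa=0$, or it has $\kappa=1$ and contains $pq$. Apart from diagonals, the edges leaving it from black vertices are $v_jv_{j+1}$, the chord of weight $c_{j-20}$, and at most two chords at $D$. Hence

$$y(v_jv_{j+1})\le\sigma+6\sigma+8\sigma=15\sigma .$$

This bound now holds for all $j\ge10$. In each such block, the vertex equations give

$$\begin{aligned}
w(1,8)+w(3,8)&=y(0,1)+\bigl[y(1,2)+y(2,3)\bigr]+y(3,4)\le15\sigma+7\sigma+5\sigma=27\sigma,\\
w(7,10)&=y(6,7)+y(7,8)\le\sigma+28\sigma=29\sigma .
\end{aligned}$$

Thus the chords passing over any edge of $V$ beyond $v_{10}$ have total weight at most $27\sigma+29\sigma+6\sigma=62\sigma$.

*Initial sets containing $B$.* A proper initial set of this kind consists of $U$ and an initial segment of $V$. The edges leaving it from white vertices are the chords just bounded and, if the segment ends in a white vertex, the next path edge.

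Including $q$ raises $\kappa$ by 1 and includes the edge $pq$ of weight $1-\varepsilon$. Therefore $\kappa-\operatorname{in}$ is at most $\varepsilon$ when the last vertex is white, and at most $1+\varepsilon$ when it is black. By (3.1) and (5.4), the cut is at most $2+126\sigma\le2+1300/K$. ∎

## 6 Moments of Inertia

We can now answer the question raised in the introduction.

**Theorem 4.** There is an absolute constant $c$ such that, for all sufficiently large $K$, the graph $G_K$ is the graph of an inscribed simplicial polyhedron with $N=16K+29$ vertices. Every inscribed polyhedron $P$ with this graph has the following properties.

(a) The width of $P$ is at most $c/\sqrt N$.

(b) The ellipsoid of least volume containing $P$ has volume at most $c/N$.

(c) For any masses $p_j\ge0$ of total 1 at the vertices, there is a plane through the center of mass whose distances $d_j$ from the vertices satisfy $\sum_jp_jd_j^2\le c^2/N$.

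**Proof.** Existence follows from Theorem 2 and Rivin's theorem. The weights of any inscribed realization are admissible, so Theorem 3 allows us to apply Theorem 1 with $s=1300/K$. This proves (a) and (b). For (c), take the plane through the center of mass parallel to the slab given by (a). ∎

The theorem has a polar form. A projective map preserving the ball moves any interior point of $P$ to the origin, so the simple type dual to $G_K$ can be circumscribed about the unit ball. The polar of any such circumscribed realization satisfies (a). Hence every one of these realizations contains a point at distance at least $\sqrt N/c$ from the center of the ball.

Iterated pyramids over $G_K$ give inscribable types with forced width $O(N^{-1/2})$ in each dimension $n\ge3$. In dimension 2 every type has a regular realization. We do not know whether the rates in Theorem 4 can be improved, or how many vertices are needed before (1.1) first becomes impossible.

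In mechanical terms, Barnes showed that a hollow sphere keeps its moments of inertia when its mass is concentrated equally at the vertices of an inscribed regular polyhedron. Its second moment about every central plane is one third of the mass times the squared radius. For the types constructed here, however the polyhedron is inscribed and however the mass is divided among its vertices, one of these moments is only an $O(1/N)$ fraction of that value.
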